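# Reliable Learning of Gaussian Polytopes in Polynomial Time from Non-Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reliable learner must make almost no false positive errors, while missing barely more positives than the best classifier in a given class that makes none. We study this task for unions of $k$ halfspaces in $\mathbb R^d$, which amounts to fitting a polytope around the negative instances. Inputs are Gaussian and labels are arbitrary. Existing algorithms take time exponential in a power of the inverse accuracy $1/\epsilon$, even with membership queries. We give an algorithm, called CapCover, that runs in time $\mathrm{poly}(d,k,1/\epsilon)$ from one non-adaptive batch of queries and outputs $O(k\log(1/\epsilon))$ halfspaces. From random examples alone it runs in time $d^{O(\log(k/\epsilon))}$, which removes a factor super-exponential in $k/\epsilon$ from the previous bound with this exponent. The analysis rests on a dimension-free packing bound for the caps of a convex set.

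## 1 Introduction

Reliable agnostic learning [17] models classification tasks, such as spam filtering, in which one type of error is far more costly than the other. The learner must keep the false positive error below $\epsilon$. Its false negative error is compared with that of the best classifier that has no false positives, and nothing is assumed about the labels. Unions of $k$ halfspaces under Gaussian inputs are a basic class for this model. The negative instances then lie in an unknown polytope with $k$ facets, inside which an adversary may turn any labels positive.

Existing algorithms for this class fall into two groups. The first reduces the task to ordinary agnostic learning [17]. Polynomial regression then takes time $d^{\tilde O(\log(2k)/\epsilon^2)}$ [16, 18, 26], and membership queries improve this to $\mathrm{poly}(d)\,2^{\mathrm{poly}(\log(2k)/\epsilon)}$ [11]. Both bounds are exponential in $1/\epsilon$. Locating the facets by binary search [20] is not an alternative, because it needs noiseless labels.

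The second group exploits the one-sided noise through low-degree moments. Diakonikolas, Ren and Zarifis [12] learn a single halfspace of arbitrary bias in time $d^{O(\log(1/\epsilon))}2^{\mathrm{poly}(1/\epsilon)}$. Diakonikolas, Iakovidis, Kane and Ma [9] recently handled $k$ halfspaces in time $d^{O(m)}\exp(m^{O(m)})$, where $m=O(\log(k/\epsilon))$. The exponent of $d$ is now logarithmic, but the other factor exceeds $2^{\mathrm{poly}(k/\epsilon)}$. These works leave open whether the problem can be solved in polynomial time with queries, and whether that factor is needed without them.

In this paper we answer both questions with one algorithm, CapCover. With membership queries, its running time is *polynomial* in $d$, $k$ and $1/\epsilon$, and all the queries can be chosen before any label is seen. With random examples only, its total running time is $d^{O(\log(k/\epsilon))}$, and the inputs need only be smooth with respect to the Gaussian.

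The algorithm refines a list of candidate facets over logarithmically many scales. At each scale a candidate has polynomially many children, and we cannot tell which of them moved closer to a true facet. This alone would give a list of quasi-polynomial size. We avoid the blow-up by showing that, once the candidates are made consistent with the negative instances, only polynomially many of the unfinished ones can be well separated. The bound depends on neither the scale nor the dimension.

Section 2 defines the problem and reduces it to a covering task. Section 3 presents CapCover and its guarantees. Section 4 contains the proofs, and Section 5 closes with open questions.

## 2 Reliable Learning: Fitting a Polytope vs Covering Empty Halfspaces

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, $d\ge2$, and let $\Phi$ be the standard normal distribution function. We often use $\Phi(-a)\le \frac12e^{-a^2/2}$ for $a\ge 0$. Norms $\|\cdot\|_p$ of functions are taken with respect to $\gamma$. A halfspace is a set $H(v,t)=\{x: v\cdot x>t\}$, where $v=0$ is allowed. Running times count operations on real numbers.

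Let $\mathcal D$ be a distribution of labeled instances $(x,y)\in\mathbb R^d\times\{\pm1\}$. A classifier that predicts $+1$ on the set $U$ has errors
$$\mathrm{FP}(U)=\Pr(x\in U,\ y=-1),\qquad \mathrm{FN}(U)=\Pr(x\notin U,\ y=+1).$$
Let $\mathrm{opt}_k$ be the infimum of $\mathrm{FN}(U)$ over unions $U$ of at most $k$ halfspaces with $\mathrm{FP}(U)=0$. We call $\hat U$ *$\epsilon$-reliable* if
$$\mathrm{FP}(\hat U)\le\epsilon\quad\text{and}\quad \mathrm{FN}(\hat U)\le \mathrm{opt}_k+\epsilon .$$
Exchanging the labels gives the equivalent problem of negative reliable learning of intersections.

A membership query at $x$ returns a label drawn from the conditional law of $y$ given $x$. Our algorithm almost surely never repeats a query. Following [21], the marginal $\mathcal D_x$ is *$(q,\sigma)$-smooth*, for $q\ge1$ and $\sigma\in(0,1]$, if $\mathcal D_x(A)\le\gamma(A)^{1/q}/\sigma$ for every measurable $A$. The Gaussian marginal is the case $q=\sigma=1$. Throughout, $q$ is fixed and hidden constants may depend on it. We put
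$$r=2q,\qquad p=r/(r-1).$$

The algorithm works with a measure $\mu=f\gamma$ such that $f\ge0$ and $\|f\|_p\le1$. By Hölder's inequality,
$$\mu(A)\le\gamma(A)^{1/r}. \tag{1}$$
A *draw* from $\mu$ lands in a set $A$ with probability $\mu(A)$, and is blank with probability $1-\mu(\mathbb R^d)$. When $f\le1$, a *query* to $f$ at $x$ returns a random bit with mean $f(x)$.

Call a halfspace $H$ *empty* if $\mu(H)=0$. A finite family $\mathcal F$ of halfspaces is an *$\eta$-cover* for $\mu$ if

- $\mu(H')\le\eta$ for every $H'\in\mathcal F$, and
- for every empty halfspace $H$ there is $H'\in\mathcal F$ with $\gamma(H\setminus H')\le\eta$.

This is a relative of the containers of [8, 13], which capture all halfspaces and whose number is exponential in $d$. The next proposition shows that covering the empty halfspaces is enough for learning.

**Proposition 1.** *Let $\mathcal D_x$ be $(q,\sigma)$-smooth and define $\mu(A)=\frac\sigma2\Pr(x\in A,\ y=-1)$. Then $\mu=f\gamma$ with $\|f\|_p\le1$. For $\epsilon,\delta\in(0,1/2]$, let*
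$$k'=\lceil k\ln(4/\epsilon)\rceil,\qquad \eta=\big(\sigma\epsilon/(4k')\big)^q .$$
*Given an $\eta$-cover $\mathcal F$ and random examples, one can find, with probability $1-\delta$, an $\epsilon$-reliable union of at most $k'$ members of $\mathcal F$ in time $\mathrm{poly}(d,k,1/\epsilon,|\mathcal F|,\log(1/\delta))$.*

The proof is in Section 4.1. A draw from this $\mu$ is obtained from one labeled example, by keeping a negative instance with probability $\sigma/2$. For the Gaussian marginal we have $f(x)=\frac12\Pr(y=-1\mid x)$, so a query to $f$ costs one membership query.

## 3 CapCover for Reliable Learning

We begin with the geometric fact that controls the size of the search. We then describe the algorithm, its complexity, and the learning guarantees that follow.

### 3.1 Cap Packing

A convex set can have many well separated supporting directions. The following theorem, proved in Section 4.2, says that few of them cut off a shallow cap of noticeable Gaussian measure.

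**Theorem 1.** *Let $v_1,\dots,v_N\in\mathbb R^d$ have pairwise distances at least $\Delta>0$, and let $K$ be a closed convex set on which $v_i\cdot x\le t_i$ for all $i$. Suppose that, for some $h,\beta>0$, every cap*
$$C_i=K\cap\{x: v_i\cdot x\ge t_i-h\}$$
*satisfies $\gamma(C_i)\ge\beta$. Then*
$$N\le 32\,\beta^{-6}\exp(16h^2/\Delta^2).$$

The important feature is that $h$ and $\Delta$ enter only through their ratio. We may therefore shrink the depth and the separation together at no cost.

### 3.2 Polynomial Time Covering Algorithm

For $\eta\in(0,1/2]$, set
$$L=\ln(8/\eta),\qquad s=\sqrt{2L},\qquad \kappa=\frac1{54r},\qquad c=\frac{\kappa^2}{8},$$
$$M=\Big\lceil 32\,(4/\eta)^{6r}e^{16(s+1)^2/c^2}\Big\rceil,\qquad \xi=\frac{\eta}{12(M+1)},\qquad R=\frac d{\xi^{r}},\qquad J=\Big\lceil \tfrac1c\ln\big(4s^2(2/\eta)^{2r}\big)\Big\rceil .$$
Then $s\ge2$ and $\Phi(-s)\le\eta/16$. Both $M$ and $1/\xi$ are $(1/\eta)^{O(1)}$, and $J=O(\log(1/\eta))$.

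Thresholds range over the grid $\mathcal T=\{-s,-s+\eta,-s+2\eta,\dots\}\cap[-s,s+1]$. For $t\in\mathcal T$, the targets are the vectors in
$$W_t=\{w:\ \|w\|=1,\ \mu(H(w,t))=0\}.$$

The algorithm first takes $n_0=O((d+\log(1/\delta))/\xi^2)$ draws. Let $\hat\mu$ put mass $1/n_0$ on each non-blank draw. We call this sample *accurate* if its points are nonzero and lie in the support of $\mu$, and
$$|\hat\mu(A)-\mu(A)|\le\xi\quad\text{for every halfspace $A$ and for }A=\{x:\|x\|^2>R\}. \tag{2}$$
By uniform convergence for VC classes [27], the sample is accurate with probability at least $1-\delta/2$. Let $S$ be the set of sample points with $\|x\|^2\le R$.

> **Algorithm 1: CapCover**
>
> **Input:** $\eta$, $\delta$, and access to $\mu$. **Output:** a family $\mathcal F$.
>
> Draw the sample and set $\mathcal F=\{\emptyset\}$. For each $t\in\mathcal T$, set $\mathcal L=\{0\}$ and run the following for $j=0,\dots,J$, with $\theta=(1-c)^j$.
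>
> 1. **Push.** Replace each $v\in\mathcal L$ by the output of Algorithm 2, or delete it if that algorithm discards it.
> 2. **Emit.** For each $v\in\mathcal L$ with $\hat\mu(H(v,t-s\theta))\le3\eta/4$, add $H(v,t-s\theta)$ to $\mathcal F$ and delete $v$.
> 3. **Prune.** Replace $\mathcal L$ by a maximal subset with pairwise distances at least $c\theta$. Abort if $|\mathcal L|>M$.
> 4. **Branch.** For each $v$ that survived pruning, apply Proposition 3 to $C=H(v,t-s\theta)$, with fresh randomness, to get $e_1,\dots,e_B$. Keep $v$, and add $v+\kappa\theta e_1,\dots,v+\kappa\theta e_B$ to $\mathcal L$.

#### 3.2.1 Push Step

To apply Theorem 1, many candidates must bound one convex set that holds nearly all of $\mu$. Each candidate must therefore be violated on a mass much smaller than $1/M$. Closeness to a target does not give this, so we enforce it.

As in the TopPush method of Li, Jin and Zhou [22], we replace the constraints from all negative instances by one constraint on the top-ranked negative, which a linear scan finds. The update itself is the classical relaxation method [1, 24].

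> **Algorithm 2: Push**
>
> While $S\neq\emptyset$ and the point $x\in S$ that maximizes $v\cdot x$ has $v\cdot x>t+\theta$, set
> $$v\leftarrow v-(v\cdot x-t)\,x/\|x\|^2 .$$
> Discard $v$ if more than $R$ updates occur. Otherwise return $v$.

**Proposition 2.** *Suppose the sample is accurate. Every vector $v'$ returned by Algorithm 2 satisfies $\mu(H(v',t+\theta))\le3\xi$. If the input is within distance $\theta$ of some $w\in W_t$, then it is not discarded and $\|v'-w\|\le\theta$.*

#### 3.2.2 Branching Step

Suppose $v$ is at distance about $\theta$ from a target $w$, and let $u$ be the unit vector from $v$ toward $w$. The negative instances in $H(v,t-s\theta)$ then satisfy $u\cdot x\le2s$. We use this one-sided bound to guess a direction correlated with $u$.

Conditioning on a region defined by the current guess and taking a random correlated step follows [10, 12]. In [12] the direction comes from a subspace of moment tensors, and its correlation decays with the accuracy. We use the gradient of a Gaussian smoothing at a random point, which gives constant correlation. Such gradients were estimated from queries in [11], for dimension reduction.

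**Proposition 3.** *Let $C$ be a halfspace with $\mu(C)\ge\eta/2$, and let $\delta'\in(0,1/2]$. One can compute $B=(1/\eta)^{O(1)}\log(1/\delta')$ vectors $e_1,\dots,e_B$ of norm at most one such that, with probability $1-\delta'$,*
$$\max_i\ u\cdot e_i\ge\kappa\quad\text{for every unit vector $u$ with }\mu(C\cap H(u,2s))=0 .$$
*With queries to $f$, this takes time $\mathrm{poly}(d,1/\eta,\log(1/\delta'))$, and the law of the query points depends on neither $C$ nor $f$. With draws only, the time is multiplied by $\binom{d+m}{m}^2$, where $m=O(\log(1/\eta))$.*

Algorithm 1 calls this procedure at most $Q=|\mathcal T|(J+1)M$ times, and uses $\delta'=\delta/(2Q)$.

### 3.3 Correctness and Computational Complexity

**Theorem 2.** *Let $\mu=f\gamma$ with $f\ge0$ and $\|f\|_p\le1$, and let $\eta,\delta\in(0,1/2]$. With probability at least $1-\delta$, CapCover returns an $\eta$-cover of size $(1/\eta)^{O(1)}\log(1/\delta)$. Its running time is*

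- *$\mathrm{poly}(d,1/\eta,\log(1/\delta))$ with non-adaptive queries, when $f\le 1$;*
- *$\binom{d+m}{m}^2\,\mathrm{poly}(d,1/\eta,\log(1/\delta))$ with draws only, where $m=O(\log(1/\eta))$.*

In particular, every such measure has an $\eta$-cover whose size is polynomial in $1/\eta$ and independent of the dimension.

### 3.4 Learning Guarantees

Combining Theorem 2 with Proposition 1 gives the main result.

**Theorem 3.** *Let $k\ge1$ and $\epsilon,\delta\in(0,1/2]$. In each of the following settings, one can find with probability $1-\delta$ an $\epsilon$-reliable union of at most $\lceil k\ln(4/\epsilon)\rceil$ halfspaces.*

*(a) If $\mathcal D_x=\gamma$, one non-adaptive batch of membership queries and time $\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))$ suffice.*

*(b) If $\mathcal D_x$ is $(q,\sigma)$-smooth, random examples and time*
$$\binom{d+m}{m}^2\,\mathrm{poly}\Big(d,\frac{k}{\sigma\epsilon},\log\frac1\delta\Big),\qquad m=O\Big(\log\frac k{\sigma\epsilon}\Big),$$
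*suffice.*

We have $\binom{d+m}{m}\le\min\{(d+1)^m,2^{d+m}\}$. For constant $\delta$, the whole bound in (b) is therefore $d^{O(m)}$, and it is polynomial in $k/(\sigma\epsilon)$ whenever $d=O(\log(k/(\sigma\epsilon)))$.

The cover also applies to learning a polytope from its interior points alone, in the smoothed model of [21].

**Corollary 1.** *Let $\mathcal D^*$ be an unknown $(q,\sigma)$-smooth distribution on $\mathbb R^d$, and let $K$ be an intersection of $k$ closed halfspaces with $\mathcal D^*(K)\ge\alpha$. From samples of $\mathcal D^*$ conditioned on $K$, one can find with probability $2/3$ a polytope $\hat K$ with $\mathcal D^*(K\triangle\hat K)\le\epsilon$, in time $d^{O(\log(k/(\sigma\alpha\epsilon)))}$.*

| Algorithm | Access | Running time |
|---|---|---|
| Polynomial regression [16, 18, 26] | examples | $d^{\tilde O(\log(2k)/\epsilon^2)}$ |
| Random walk, $k=1$ and arbitrary bias [12] | examples | $d^{O(m)}\,2^{\mathrm{poly}(1/\epsilon)}$ |
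| Gaussian partitioning [9] | examples | $d^{O(m)}\exp(m^{O(m)})$ |
| Dimension reduction [11] | queries | $\mathrm{poly}(d)\,2^{\mathrm{poly}(\log(2k)/\epsilon)}$ |
| CapCover | examples | $d^{O(m)}$ |
| CapCover | non-adaptive queries | $\mathrm{poly}(d,k,1/\epsilon)$ |

*Table 1: Reliable learning of unions of $k$ halfspaces under the Gaussian marginal, with $m=\Theta(\log(k/\epsilon))$.*

Table 1 compares these bounds with earlier ones. Without queries, there is evidence that the logarithmic exponent is necessary. Statistical query algorithms need complexity $d^{\Omega(\log(1/\epsilon))}$ to reliably learn even one Gaussian halfspace [12], which matches Theorem 3(b) for $k\le\mathrm{poly}(1/\epsilon)$. They need $d^{\Omega(\log(k/\epsilon))}$ for the task of Corollary 1 [9].

Two refinements in earlier work are not subsumed by our bounds. The exponent of $d$ in [12] is smaller when the optimal halfspace is nearly balanced, and the exponent in [9] grows more slowly with $q$ than ours.

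## 4 Proofs and Technical Details

We prove the statements in the order in which they appeared.

### 4.1 From Covers to Classifiers

**Proof of Proposition 1.** Smoothness implies that $\mathcal D_x$ has a density with respect to $\gamma$. For $\varphi\ge0$ with $\|\varphi\|_r\le1$, Markov's inequality gives $\gamma(\varphi>a)^{1/q}\le a^{-2}$. Hence
$$\int\varphi\,d\mathcal D_x\le1+\frac1\sigma\int_1^\infty a^{-2}\,da\le\frac2\sigma .$$
By duality, the density of $\mathcal D_x$ has $p$-norm at most $2/\sigma$, so $\|f\|_p\le1$.

Let $P(A)=\Pr(x\in A,\ y=+1)$. Draw $O((k'\log(|\mathcal F|+1)+\log(1/\delta))/\epsilon^2)$ fresh examples. By Hoeffding's inequality, with probability $1-\delta$ the empirical version $\hat P$ is within $\epsilon/4$ of $P$ on all unions of at most $k'$ members of $\mathcal F$. Build $\hat U$ in $k'$ greedy steps, each adding the member that increases $\hat P$ the most. Then $\mathrm{FP}(\hat U)\le2k'\eta/\sigma\le\epsilon$.

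Let $U$ be any union of at most $k$ halfspaces with $\mathrm{FP}(U)=0$. Its halfspaces are empty. So some union $U'$ of at most $k$ members of $\mathcal F$ satisfies
$$P(U\setminus U')\le k\eta^{1/q}/\sigma\le\epsilon/4 .$$
Each greedy step closes at least a $1/k$ fraction of any remaining gap to $\hat P(U')$. Therefore $\hat P(\hat U)\ge\hat P(U')-e^{-k'/k}\ge \hat P(U')-\epsilon/4$. Adding the two estimation errors gives $P(\hat U)\ge P(U)-\epsilon$, that is, $\mathrm{FN}(\hat U)\le\mathrm{FN}(U)+\epsilon$. ∎

### 4.2 Proof of Theorem 1

We use Ball's functional Santaló inequality [3] (see also [2]). It states that if $\varphi_1,\varphi_2\ge0$ are even measurable functions on $\mathbb R^d$ with $\varphi_1(x)\varphi_2(y)\le e^{-x\cdot y}$ for all $x,y$, then
$$\int\varphi_1\,dx\int\varphi_2\,dy\le(2\pi)^d. \tag{3}$$
It yields a single-scale form of the link between small ball probabilities and metric entropy [19].

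**Lemma 1.** *Let $v_1,\dots,v_n$ have pairwise distances at least $\Delta$. Let $A=-A$ be a measurable set on which $|v_j\cdot x|\le h$ for all $j$. Then $\gamma(A)\le2n^{-1/2}e^{4h^2/\Delta^2}$.*

**Proof.** The case $n=1$ is trivial. For $n\ge2$, put $\lambda=2\sqrt{2\ln n}/\Delta$ and
$$\varphi_1(x)=\mathbf 1_A(x)\,e^{-\|x\|^2/2},\qquad \varphi_2(y)=e^{-\lambda h}\max_{v\in\{\pm v_1,\dots,\pm v_n\}}e^{-\|y-\lambda v\|^2/2}.$$
Both functions are even. For $x\in A$ and $v=\pm v_j$,
$$x\cdot y=x\cdot(y-\lambda v)+\lambda\, x\cdot v\le\tfrac12\|x\|^2+\tfrac12\|y-\lambda v\|^2+\lambda h,$$
so (3) applies.

A Gaussian vector with mean $\lambda v_j$ and identity covariance is closer to another given point $\lambda v_i$ with probability at most $\Phi(-\lambda\Delta/2)\le1/(2n)$. It therefore lies in the Voronoi cell of $\lambda v_j$, among $\lambda v_1,\dots,\lambda v_n$, with probability at least $1/2$. Integrating over these cells gives
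$$\int\varphi_2\,dy\ge e^{-\lambda h}(2\pi)^{d/2}\,n/2 .$$
Since $\int\varphi_1\,dx=(2\pi)^{d/2}\gamma(A)$, we obtain $\gamma(A)\le2e^{\lambda h}/n$. Finally, $\lambda h\le\frac12\ln n+4h^2/\Delta^2$. ∎

The symmetric sets $A_z$ below are, up to translation and scaling, Macbeath regions [23], the classical tool of cap covering [4].

**Proof of Theorem 1.** Let $X,X'$ be independent with law $\gamma$, and put
$$Z=(X+X')/2,\qquad Y=(X-X')/\sqrt2 .$$
Then $Y$ has law $\gamma$ and is independent of $Z$. For $z\in\mathbb R^d$, define
$$A_z=\{y:\ z+y/\sqrt2\in K\ \text{ and }\ z-y/\sqrt2\in K\},$$
and call $z$ *deep* if $\gamma(A_z)\ge\beta^2/2$.

If $z\in C_i$ and $y\in A_z$, then $v_i\cdot z+|v_i\cdot y|/\sqrt2\le t_i$, and hence $|v_i\cdot y|\le\sqrt2h$. Suppose a deep point lies in $n\ge1$ of the caps. Lemma 1 gives $\beta^2/2\le2n^{-1/2}e^{8h^2/\Delta^2}$, so
$$n\le16\,\beta^{-4}e^{16h^2/\Delta^2}. \tag{4}$$

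Now fix $i$. With probability at least $\beta^2$, both $X$ and $X'$ lie in $C_i$. In that case $Z\in C_i$ by convexity, and $Y\in A_Z$. By independence, the probability that $Z$ is not deep and $Y\in A_Z$ is at most $\beta^2/2$. Thus
$$\Pr(Z\in C_i\text{ and $Z$ is deep})\ge\beta^2/2 .$$
Summing over $i$ and using (4) gives $N\beta^2/2\le16\beta^{-4}e^{16h^2/\Delta^2}$. ∎

### 4.3 Proof of Proposition 2

By Markov's inequality and (1), $\mu(\|x\|^2>R)\le(d/R)^{1/r}=\xi$. If $v'$ is returned, no point of $S$ lies in $H(v',t+\theta)$. Applying (2) twice gives
$$\mu(H(v',t+\theta))\le\hat\mu(\|x\|^2>R)+\xi\le3\xi .$$

Let $w\in W_t$. The open null set $H(w,t)$ misses the support of $\mu$, so $w\cdot x\le t$ for all $x\in S$. An update projects $v$ onto the convex set $\{a: a\cdot x\le t\}$, which contains $w$. It therefore decreases $\|v-w\|^2$ by at least $(v\cdot x-t)^2/\|x\|^2>\theta^2/R$. If initially $\|v-w\|\le\theta$, fewer than $R$ updates can occur, and the distance never increases. ∎

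### 4.4 Proof of Proposition 3

Let $g=f\,\mathbf 1_C$, so that $\|g\|_p\le1$ and $\mathbb E_\gamma g\ge\eta/2=4e^{-L}$. Put
$$\rho=1/\sqrt{2r},\qquad \tau=\sqrt{1-\rho^2}\ge\sqrt3/2,\qquad \omega=e^{-73rL}.$$
Let $z,z'$ be independent standard Gaussian vectors. Then $x=\rho z+\tau z'$ is standard Gaussian as well. Define
$$F(z)=\mathbb E[g(x)\mid z],\qquad G(z)=\mathbb E[z'g(x)\mid z],\qquad V(z)=\mathbb E[g(x)^p\mid z]^{1/p}.$$
By Jensen's inequality, $\|F\|_p\le1$ and $\mathbb E V\le\|V\|_p\le1$.

**Lemma 2.** *Let $u$ be a unit vector such that $g=0$ almost everywhere on $H(u,2s)$. With probability at least $\omega^r$ over $z$,*
$$-u\cdot G(z)\ge\max\{\omega,\ \|G(z)\|/(9r)\}.$$

**Proof.** Let $E=\{z:\rho\,u\cdot z\ge3s\}$. We first show that $F$ has noticeable mass on $E$. Since $\gamma(u\cdot x<-s\sqrt r)\le e^{-rL}$, Hölder's inequality gives
$$\mathbb E\big[g(x)\,\mathbf 1\{u\cdot x\ge-s\sqrt r\}\big]\ge3e^{-L}.$$
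Given $x$, the variable $u\cdot z$ is normal with mean $\rho\,u\cdot x$ and variance $\tau^2$. Also $(3s/\rho+\rho s\sqrt r)/\tau\le6s\sqrt r$, and $\Phi(-a)\ge e^{-a^2}$ for $a\ge3$. Hence
$$\mathbb E[F\mathbf 1_E]=\mathbb E\big[g(x)\Pr(z\in E\mid x)\big]\ge3e^{-L}\,\Phi(-6s\sqrt r)\ge3e^{-L-72rL}\ge3\omega .$$

Let $E_0=\{z\in E:\ \omega(1+V(z))\le F(z)<\infty\}$. The set $E\setminus E_0$ contributes at most $\omega(1+\mathbb EV)\le2\omega$ to the expectation above. So $\omega\le\mathbb E[F\mathbf 1_{E_0}]\le\gamma(E_0)^{1/r}$, which gives $\gamma(E_0)\ge\omega^r$.

Fix $z\in E_0$. Let $b=G(z)/F(z)$, which is the mean of $z'$ under the probability density $g(\rho z+\tau z')/F(z)$ with respect to $\gamma$. Under this density, almost surely $\tau\,u\cdot z'\le2s-3s$. Therefore $-u\cdot b\ge s$.

On the other hand, the inequalities of Jensen and Hölder give
$$e^{\|b\|^2/r}\le\frac{\mathbb E[g(x)\,e^{b\cdot z'/r}\mid z]}{F(z)}\le\frac{V(z)}{F(z)}\,e^{\|b\|^2/(2r)}\le\frac1\omega\, e^{\|b\|^2/(2r)} .$$
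Thus $\|b\|^2\le2r\ln(1/\omega)=73r^2s^2$, and $\|b\|\le9rs$. It follows that $-u\cdot b\ge\max\{1,\|b\|/(9r)\}$. Multiplying by $F(z)\ge\omega$ completes the proof. ∎

**Lemma 3.** *One can draw $z$ and compute an estimate $\hat G$ with*
$$\mathbb E\|\hat G-G(z)\|^2\le\omega^{r+2}/8,$$
*where the expectation includes $z$. This takes time $\mathrm{poly}(d,1/\eta)$ with queries, and time $\binom{d+m}{m}^2\mathrm{poly}(d,1/\eta)$ with draws, where $m=O(L)$.*

**Proof.** *With queries.* Draw independent standard Gaussian vectors $z'_1,\dots,z'_n$, and query $f$ at $x_i=\rho z+\tau z_i'$. Let $\hat G$ be the average of the vectors $z_i'\mathbf 1_C(x_i)$, each multiplied by the bit returned at $x_i$. Given $z$, this estimate is unbiased and has mean squared error at most $d/n$. So $n=\lceil 8d\,\omega^{-r-2}\rceil$ suffices. The law of the query points depends on neither $C$ nor $f$.

*With draws.* Let $\psi_I$, $I\in\mathbb N^d$, be the orthonormal Hermite polynomials, and let $g_I=\mathbb E_\gamma[g\psi_I]$. We use Gaussian hypercontractivity [15, 25]: a polynomial $P$ of degree at most $j$ satisfies $\|P\|_a\le(a-1)^{j/2}\|P\|_2$ for $a\ge2$. For $P=\sum_{|I|=j}g_I\psi_I$ we have $\|P\|_2^2=\mathbb E[gP]\le\|P\|_r$. This gives the first of the following two bounds, and Hölder's inequality gives the second:
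$$\sum_{|I|=j}g_I^2\le r^j,\qquad \mathbb E[g\psi_I^2]\le\|\psi_I\|_{2r}^2\le(2r)^{|I|}. \tag{5}$$

Write $1_i$ for the $i$-th unit multi-index. Since $\partial_i\psi_I=\sqrt{I_i}\,\psi_{I-1_i}$, the vector fields $\nabla\psi_I$ are orthogonal, with $\mathbb E\|\nabla\psi_I\|^2=|I|$. We claim that
$$G=\tau\sum_{|I|\ge1}\rho^{|I|-1}g_I\nabla\psi_I . \tag{6}$$
The series converges in $L^2$ by (5). To identify its sum, compare coefficients of $a,a'\in\mathbb R^d$ in
$$\mathbb E\big[e^{a\cdot z+a'\cdot z'-(\|a\|^2+\|a'\|^2)/2}\,\big|\,x\big]=e^{(\rho a+\tau a')\cdot x-\|\rho a+\tau a'\|^2/2}.$$
This yields $\mathbb E[z_i'\psi_I(z)\mid x]=\tau\rho^{|I|}\sqrt{I_i+1}\,\psi_{I+1_i}(x)$, where $z_i'$ now denotes a coordinate of $z'$. So the two sides of (6) have the same Hermite coefficients. Both lie in $L^p$, because $p\le2$ and, by Hölder's inequality, each coordinate of $G$ is bounded in absolute value by a constant times $V$. Polynomials are dense in $L^r$, and (6) follows.

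Take $n$ fresh draws from $\mu$. Let $\tilde g_I$ be the average of $\psi_I(x)\mathbf 1_C(x)$ over them, with blanks counted as zero. It is unbiased for $g_I$, and by (5) its variance is at most $(2r)^{|I|}/n$. Define $\hat G$ by evaluating at $z$ the terms of (6) with $|I|\le m$, using $\tilde g_I$ in place of $g_I$. Orthogonality and $\rho^2=1/(2r)$ give
$$\mathbb E\|\hat G-G(z)\|^2\le2r\sum_{j>m}j\,2^{-j}+\frac{2rm}{n}\binom{d+m}{m}.$$
This is at most $\omega^{r+2}/8$ for some $m=O(L)$ and $n=\binom{d+m}{m}(1/\eta)^{O(1)}$. ∎

**Proof of Proposition 3.** Let $e=-\hat G/\|\hat G\|$, with $e=0$ if $\hat G=0$. Fix a unit vector $u$ with $\mu(C\cap H(u,2s))=0$.

By Markov's inequality, $\|\hat G-G(z)\|>\omega/2$ has probability at most $\omega^r/2$. So with probability at least $\omega^r/2$, the error is at most $\omega/2$ and the conclusion of Lemma 2 holds. On this event $-u\cdot\hat G\ge-\frac12u\cdot G(z)$ and $\|\hat G\|\le\frac32\|G(z)\|$. Hence
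$$\Pr\big(u\cdot e\ge 1/(27r)=2\kappa\big)\ge\omega^r/2. \tag{7}$$

Let $e_1,\dots,e_B$ be independent copies of $e$. Let $\chi$ equal $0$ below $\kappa$, equal $1$ above $2\kappa$, and be linear in between. It is $(1/\kappa)$-Lipschitz. The Rademacher bound for Lipschitz functions of linear forms [5, 7] states that, with probability $1-\delta'$, every unit vector $u$ satisfies
$$\frac1B\sum_{i=1}^B\chi(u\cdot e_i)\ge\mathbb E\chi(u\cdot e)-\frac{2}{\kappa\sqrt B}-\sqrt{\frac{2\ln(1/\delta')}{B}} .$$
For a suitable $B=O(\omega^{-2r}\log(1/\delta'))$, the right side is positive for every $u$ that satisfies (7). For each such $u$, some $e_i$ has $u\cdot e_i>\kappa$. ∎

### 4.5 Proof of Theorem 2

Suppose the sample is accurate. Since $\xi\le\eta/4$, every emitted halfspace has $\mu$-measure at most $\eta$. Likewise, every $v$ that survives step 2 satisfies
$$\mu(H(v,t-s\theta))>\eta/2. \tag{8}$$
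Proposition 3 therefore applies to each call in step 4, conditionally on the past. With probability at least $1-\delta$, the sample is accurate and all calls succeed. We work on this event and fix $t\in\mathcal T$.

*The algorithm does not abort.* Suppose $v_1,\dots,v_{M+1}$ survive pruning in some round. Let
$$K=\{x:\ v_i\cdot x\le t+\theta\ \text{ for all } i\le M+1\}.$$
By Proposition 2, $\mu(\mathbb R^d\setminus K)\le3\xi(M+1)=\eta/4$. By (8), each cap $K\cap\{v_i\cdot x\ge t-s\theta\}$ has $\mu$-measure at least $\eta/4$. By (1), it has Gaussian measure at least $(\eta/4)^r$. Theorem 1 with $h=(s+1)\theta$, $\Delta=c\theta$ and $\beta=(\eta/4)^r$ gives $M+1\le M$, a contradiction.

*Every target is tracked.* Call $w\in W_t$ *served* once some $H'\in\mathcal F$ satisfies $\gamma(H(w,t)\setminus H')\le\eta/16$. We claim that at the start of each round, every unserved $w\in W_t$ is within distance $\theta$ of $\mathcal L$. This holds for $j=0$, where $\theta=1$ and $\mathcal L=\{0\}$.

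Assume the claim for some round, and let $w$ be unserved. By Proposition 2, after step 1 some $v\in\mathcal L$ still satisfies $\|v-w\|\le\theta$. If this $v$ is emitted, then $w$ becomes served, because
$$\gamma\big(H(w,t)\setminus H(v,t-s\theta)\big)\le\gamma\big((w-v)\cdot x>s\theta\big)\le\Phi(-s)\le\eta/16 .$$

Otherwise, by maximality, some $v'$ that survives pruning is at distance $\theta'\le(1+c)\theta$ from $w$. If $\theta'\le(1-c)\theta$, the claim holds in the next round, since $v'$ is kept. If not, put $u=(w-v')/\theta'$. For $\mu$-almost every $x\in H(v',t-s\theta)$ we have $w\cdot x\le t$, and so $u\cdot x<s\theta/\theta'\le2s$. Proposition 3 supplies an $e_i$ with $u\cdot e_i\ge\kappa$. Then
$$\|w-v'-\kappa\theta e_i\|^2\le\theta^2\big[(1+c)^2-2\kappa^2(1-c)+\kappa^2\big]\le(1-c)^2\theta^2,$$
where the last step uses $4c=\kappa^2/2\le\kappa^2(1-2c)$. This proves the claim.

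*Every target is served.* In round $J$ we have $2s\sqrt\theta\le(\eta/2)^r$. Let $w$ be unserved at the start of that round, and let $\|v-w\|\le\theta$ after step 1. A point of $H(v,t-s\theta)\setminus H(w,t)$ satisfies either
$$t-s\theta-\sqrt\theta<w\cdot x\le t\qquad\text{or}\qquad (v-w)\cdot x>\sqrt\theta .$$
The first event has Gaussian measure at most $(s\theta+\sqrt\theta)/2$. The second has measure at most $\theta$, by Chebyshev's inequality. The sum is at most $2s\sqrt\theta$. Since $H(w,t)$ is empty, (1) gives $\mu(H(v,t-s\theta))\le\eta/2$. By (8), $v$ is emitted, and so $w$ is served.

*The output is a cover.* The empty set belongs to $\mathcal F$, so it remains to treat empty halfspaces $H=H(w,t^*)$ with $\|w\|=1$. We allow $t^*=-\infty$, to include $H=\mathbb R^d$. If $t^*>s$, then $\gamma(H)\le\eta$ and the empty set covers $H$. Otherwise, let $t$ be the smallest point of $\mathcal T$ with $t\ge t^*$. Then $w\in W_t$ and $\gamma(H\setminus H(w,t))\le\eta/2$. Since $w$ is served, some $H'\in\mathcal F$ has $\gamma(H\setminus H')\le\eta$.

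*Complexity.* Each round starts with at most $M(B+1)$ candidates, so
$$|\mathcal F|\le1+Q(B+1)=(1/\eta)^{O(1)}\log(1/\delta).$$
Each push costs $O(Rn_0d)$ operations. Emitting and greedy pruning take polynomial time, and there are at most $Q$ calls to Proposition 3. This gives both time bounds.

In the query version, the query points of all $Q$ possible calls can be generated in advance. A draw from $\mu$ is simulated by querying a Gaussian point and keeping it if the returned bit is $1$. Hence all queries are non-adaptive. ∎

### 4.6 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Apply Theorem 2 to the measure $\mu$ and the value $\eta$ of Proposition 1, and then apply that proposition. Use confidence $\delta/2$ in each. The time bounds follow from $1/\eta=(k/(\sigma\epsilon))^{O(1)}$. In case (a), the examples needed by Proposition 1 are queries at independent Gaussian points, so they belong to the same non-adaptive batch. ∎

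**Proof of Corollary 1.** The conditional distribution $\mathcal D^*_K$ is $(q,\sigma\alpha)$-smooth. As in Section 4.1, the measure $\mu=\frac{\sigma\alpha}2\mathcal D_K^*$ has a density of $p$-norm at most one. Put
$$\zeta=(\sigma\epsilon/2)^q/(3k),\qquad \eta=\sigma\alpha\epsilon\zeta/4,$$
and compute an $\eta$-cover $\mathcal F$ from draws, with confidence $\delta=1/6$.

Let $\hat\gamma$ be the empirical measure of $O(\zeta^{-3}\log(|\mathcal F|+1))$ Gaussian points. With probability $5/6$, it is within $\zeta$ of $\gamma$ on all sets $H'\setminus U$, where $H'\in\mathcal F$ and $U$ is a union of at most $1/\zeta$ members of $\mathcal F$. Starting from $U=\emptyset$, add a member $H'$ to $U$ as long as one satisfies $\hat\gamma(H'\setminus U)\ge\zeta$. This stops after at most $1/\zeta$ additions. Output $\hat K=\mathbb R^d\setminus U$.

On one side,
$$\mathcal D^*(K\setminus\hat K)\le\mathcal D_K^*(U)\le\frac{2\eta}{\sigma\alpha\zeta}=\frac\epsilon2 .$$
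On the other side, the complement of $K$ is a union of $k$ empty halfspaces, and each has Gaussian measure at most $\eta+2\zeta\le3\zeta$ outside $U$. So $\mathcal D^*(\hat K\setminus K)\le(3k\zeta)^{1/q}/\sigma=\epsilon/2$. The time bound follows from $\log(1/\eta)=O(\log(k/(\sigma\alpha\epsilon)))$. ∎

## 5 Conclusion and Future Work

We have shown that unions of $k$ halfspaces are reliably learnable under Gaussian inputs in time polynomial in $d$, $k$ and $1/\epsilon$, using non-adaptive membership queries. From random examples, the same algorithm takes time $d^{O(\log(k/\epsilon))}$ with no further factor. Both results come from a polynomial-size cover of all empty halfspaces, and the cap packing bound keeps the search for it small at every scale.

The exponents in our polynomials are very large, and the algorithm is not practical as stated. Reducing them is a natural next step. It would also be interesting to know whether cap packing extends to log-concave reference measures, and whether polynomial time is possible against classifiers with a small constant false positive rate.
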